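# Rational Atomic Broadcast beyond Honest Majority: The Resilience Boundary When Forks Void Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava and Gujar argue that atomic broadcast (ABC) among $t$ byzantine players and $k$ fork-seeking rational players should be safe in every equilibrium. Their protocol needs $t<n/4$ and $t+k<n/2$. We determine how far these bounds can move under partial synchrony, when the coalition is smaller than a quorum and a fork voids all penalties and rewards.

The answer is an explicit piecewise linear boundary. Beyond it, every protocol with a guaranteed liveness deadline has a forking Nash equilibrium, whatever its deposits and rewards. Inside it, we give a protocol in which honesty is an equilibrium and every equilibrium forks with probability at most $\varepsilon$. The protocol assumes private links, ideal threshold cryptography and a mild funding condition. Its deposits depend on $\varepsilon$ and on a bound on the number of transactions. Apart from the funding condition, the two results leave a gap of one player.

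The boundary has infinitely many sides. The tolerable coalition falls from $3n/4$ at $t=n/4$ to $n/2$ as $t$ approaches $n/3$. This loss comes from repetition: a single decision does not suffer it.

**Keywords:** distributed consensus, rational players, baiting, lower bounds

## 1 Introduction

In atomic broadcast, $n$ players maintain a common ledger. Under partial synchrony, fewer than $n/3$ of them can be byzantine [1]. One may hope to tolerate further players who are rational, and who help to fork the ledger only when it pays. TRAP [2] rewards such players for *baiting*: joining the coalition and exposing it before the fork is final.

Srivastava and Gujar [3] observed that TRAP has a second equilibrium in which nobody baits, because a lone baiter cannot stop the fork. They argued that a protocol should be judged by its worst equilibrium. They proposed pRFT for $t<n/4$ and $t+k<n/2$, and left open the gap between this guarantee and their impossibility results.

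We study that gap for fork-seeking players, which is type $\theta=1$ in [3]. As in their analysis of TRAP, a coalition that completes a fork keeps its gain and no baiter is paid.

### Our Approach

Suppose that a single baiter *can* stop a fork, and can do so anonymously. The coalition then has a search problem. It can try again at a later ledger position, leaving out some of its own members, and see whether the attempt goes through. Each failure narrows down the suspects, but uses up the honest players who took part. Security depends on whether suspects or honest players run out first.

We solve this search game. The coalition's strategy works against every protocol. Conversely, we build a protocol in which every attack reduces to a play of the game.

| $t/n$ | $<1/4$ | $11/40$ | $5/17$ | $\to 1/3$ |
|---|---|---|---|---|
| pRFT [3] | $1/2$ | none | none | none |
| Quorum intersection [4] | $1-2t/n$ | $9/20$ | $7/17$ | $1/3$ |
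| **This work** | $1-t/n$ | $7/10$ | $11/17$ | $1/2$ |

*Table 1: Limiting coalition fraction $(t+k)/n$ for protocols that stay live with $t$ byzantine players. In our model, the last three entries of the bottom row are optimal. The first is the quorum size, where our study stops.*

### 1.1 Our Contributions

Section 4.2 defines integers $w,x_0,m$ and a piecewise linear function $F$. In the model of Sections 3 and 4 we prove the following.

- If $w<F(x_0-2)$, every live protocol admits a fork that no single rational player can prevent. The attack uses at most $3m$ transactions (Theorem 1).
- If $w>F(x_0)$ and $w>m$, our protocol sRFT, with sufficiently large deposits, forks with probability at most $\varepsilon$ in every mixed Nash equilibrium (Theorem 4).
- For $n=3t+3$, the threshold is honest majority, up to five players (Corollary 5).

The positive result concerns safety. It does not exclude equilibria in which the ledger halts.

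## 2 Related Work

**Quorum bounds.** With quorums of size $n-t_0$, a coalition smaller than $n-2t_0$ cannot fork at all. Flexible BFT [4] exploits this fact, and its region contains that of pRFT. Our region contains both.

**Rational agreement.** TRAP [2] handles one decision when $n>\max(\frac32k+3t,\,2(k+t))$. SNARE [5] raises its coalition bound to $5n/9$, and to about $73\%$ when $t_0\approx n/5$. STAKE [6] treats repeated decisions with $\lfloor n/3\rfloor+1$ honest players. It assumes that network isolation rarely succeeds, and it also slashes after a fork. These works aim at a robust equilibrium and complete the decision after a foiled attack. We constrain all equilibria but may halt, so the guarantees are incomparable.

The closest impossibility is [3, Theorem 3], whose proof treats a baiter as one missing vote. Corollary 5 shows that its conclusion does not extend to all protocols that reward baiting. CoBRA [7] gives impossibilities for quorum-based protocols. The difficulty of slashing after a fork is studied in [8, 9] and motivates our payoff model.

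**Borrowed ideas.** Encrypted baits come from TRAP, and proofs of fraud from accountable consensus [10]. Anonymous whistleblowing is studied by Kelkar et al. [11]. Having the recipient seal a privately sent message follows receipt-free voting [12]. Requiring all equilibria to be good despite faulty players goes back to Eliaz [13]. Our attack combines the partition argument of [1] with group testing [14]. To our knowledge, the search game, its solution and the resulting boundary are new.

## 3 Preliminaries

### 3.1 Ledgers and Liveness

Each player outputs an append-only sequence of transactions. Two sequences *conflict* if neither is a prefix of the other. A run *forks* if two honest ledgers ever conflict. Transactions are signed by clients, so a player can learn one only by receiving it. At most $S$ transactions are issued in a run.

**Definition 1 (Liveness).** Fix $t_0<n/3$. A protocol is *live* if some function $\lambda$ has the following property. Suppose that at most $t_0$ players are faulty, that the network has stabilized by time $s$, and that all other players have been given a transaction by time $s$. Then, with probability one, it is in all their ledgers by time $\lambda(s)$.

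### 3.2 Cryptographic and Network Preliminaries

**Network.** Delays are adversarial until an unknown time GST and bounded afterwards [1]. Links are authenticated and private. Unless an endpoint is byzantine, the adversary learns only the endpoints and timing of a message. A player may share its keys, but it operates its own links.

**Cryptography.** Signatures are ideal. Protocols may use any setup and any locally evaluated cryptography. In particular, a player can run several copies of its program without their interfering.

**Validated agreement.** We use the following standard primitive [15], which PBFT [16] realizes under partial synchrony. With at most $t_0$ faults, correct players that decide all decide the same valid value. If they all start with valid inputs, they all decide by a time bounded in terms of GST and their start times.

## 4 Our Model

### 4.1 The Game

The players are partitioned into honest, rational and byzantine sets $H,K,T$, of sizes $h$, $k\ge1$ and $t\le t_0$. The *coalition* is $K\cup T$. The adversary controls $T$, the schedule and the distribution of transactions. It sees honest ledgers and can communicate with rational players. As in [2], the coalition knows the partition. There are no binding side contracts.

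A rational player's utility is a ledger payoff plus a transfer. The *ledger payoff* depends only on the transactions handed out and the honest ledgers. It satisfies:

- It lies in $[-G,G]$, and equals $G$ if two honest ledgers differ in their first entry.
- Without a fork it is at most $0$, and equals $0$ if every transaction given to all of $H\cup K$ reaches every honest ledger.

This abstracts the discounted utility of type $\theta=1$ in [3], with rounds read as ledger positions and $G=\alpha/(1-\delta)$.

A *settlement rule* assigns transfers to each run. **All transfers are zero in a run that forks.** In other runs, including halted ones, they are enforced. A rule is *sound* if a player who follows the protocol never loses money, and the transfers to $K$ never have a positive sum.

### 4.2 Threat Model

A *quorum* is a set of $q=n-t_0$ players. We assume throughout that $t+k<q$. Put

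$$d=q-t-k,\qquad w=n-2t_0-t,\qquad m=\lfloor h/d\rfloor,\qquad x_0=t_0-2d-w .$$

Then $d,w\ge1$, $h=t_0+d$ and $w=k+2d-h$. Every quorum has at least $d$ honest members. Two quorums with no honest member in common share at least $w$ rational members.

With $x_+=\max(x,0)$, define the nondecreasing function

$$F(x)=2x_++3\sum_{j\ge1}2^{j-1}(x-jd)_+ .$$

Let $g(x)=x_++F(x-d)$ and $E(x)=\sum_{j\ge0}g(x-jd)$. The coefficients of $(x-jd)_+$ in $g$ are $1,2,3,6,12,\dots$, with partial sums $1,3,6,12,24,\dots$. Hence

$$F(x)=x_++E(x),\qquad E(x)=g(x)+E(x-d).\tag{1}$$

### 4.3 Equilibrium

A partition and a possibly randomized adversary define a game among the rational players.

**Definition 2.** A protocol with a settlement rule is *$\varepsilon$-fork-proof* if, in every such game, every mixed Nash equilibrium forks with probability at most $\varepsilon$.

### 4.4 Impossibility

**Theorem 1.** *Let $w<F(x_0-2)$ and $S\ge3m$. For every live protocol there are an adversary and a strategy profile such that, with probability one:*

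1. *two honest ledgers differ in their first entry;*
2. *the run still forks if any one rational player deviates arbitrarily.*

*This profile is a Nash equilibrium under every settlement rule. Hence no live protocol is $\varepsilon$-fork-proof with $\varepsilon<1$.*

The profile pays each rational player $G$. A deviator gets no transfer, and so at most $G$. Appendix A constructs the profile.

## 5 sRFT: Rational Consensus with Sealed Baits

### 5.1 Protocol

A *certificate* for a sequence is a quorum of signed votes for it. A *proof of fraud* is a pair of certificates for conflicting sequences. Any player can create an anonymous *account*, whose name is uniformly random in $[0,1]$. A *bait* is a proof of fraud together with an account name.

A *pool* is a finite set of envelopes. A *ballot* for a sequence $v$ is a quorum of signed reports $(v,\text{pool})$. We use two ideal operations.

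- **Seal** puts any string into an *envelope*, a fresh random label that reveals nothing about its content.
- **Open** takes a ballot endorsed by a quorum. It finds the accounts named in valid baits inside the ballot's envelopes. Each pair of a ballot and an account has a fixed, independent, hidden coin, which is heads with probability $p=1/(2mS)$. Open returns the least account found whose coin is heads, which we call a *veto*. If there is none, it returns *clear*. It reveals nothing else.

Open idealizes threshold evaluation on encrypted data [17]. We work in the ideal model and give no computational reduction.

Let $P=2k+2$ and $R=(m+1)P$. Each player keeps one pool, initially empty and never reset. While it holds a transaction missing from its ledger, it runs the following phases, ignoring invalid values.

> **Propose.** Run validated agreement on a sequence $v$ that extends the ledger by one new transaction.
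>
> **Vote.** Broadcast a signed vote for $v$ and wait for a certificate.
>
> **Relay.** For $r=1,\dots,R$, broadcast a signed *challenge* containing $v$, $r$ and the certificate. Wait for a quorum of replies, including one's own. Add their pools to one's pool. Also add a new envelope that seals their notes, unread.
>
> **Ballot.** Broadcast a signed report $(v,\text{pool})$ and collect a ballot for $v$. Run validated agreement on a ballot for $v$, and broadcast a signed endorsement of the result.
>
> **Open.** Wait for a quorum of endorsements of that ballot and open it. If it is clear, set the ledger to $v$. Otherwise stop permanently.

A player answers a challenge for $(v,r)$ once it has itself reached round $r$ for $v$, even if it has since moved on. Its private *reply* contains the challenge, the pool with which it entered round $r$, and an empty *note*.

**Settlement.** Suppose there is a veto and no fork. Then every player who voted for two conflicting sequences loses a deposit $L$. Each vetoed ballot pays $B=(1+\frac1{2m})L$ to the account returned. In all other runs there are no transfers.

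### 5.2 Discussion

A baiter uses the note to pass a bait to an honest player. The bait then travels with the pools, and nobody can see it until a ballot is opened. The hidden coins make some vetoes fire and others not. This matters because a baiter who vetoed everything could be located by the coalition.

**Claim 1.** *In every run, at most $m$ ballots are opened for each sequence length, and at most $m$ ballots are vetoed in total. The protocol is live. If $w>m$, the settlement rule is sound and following the protocol is a Nash equilibrium.*

*Proof.* An opened ballot has at least $d$ honest endorsers. An honest player endorses at most one ballot per length, and none after endorsing a vetoed one. This gives both counts.

With at most $t_0$ faults, any two quorums share a correct player, whose votes form a chain. So there is no proof of fraud, and every ballot is clear. Once all correct players hold a transaction, they complete each phase in bounded time after GST, until it is included. This takes at most $S$ iterations.

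A player who follows the protocol never casts conflicting votes. A veto implies that at least $w$ rational players did. If $w>m$, then whenever transfers occur, those to $K$ total at most

$$mB-wL\le -L/2.\tag{2}$$

Finally, $w>m$ gives $w\ge2$, so $T$ and one deviator cannot create conflicting certificates. The deviator obtains neither a fork nor a transfer. It gets at most $0$, which is the payoff from following the protocol. ∎

## 6 Analysis of sRFT

We first solve the search game from the baiter's side. A pair $(C,N)$ will represent an attempt that uses the honest players $C$ and avoids the suspects $N$. Rejecting it corresponds to a veto, which shows that the baiter is not in $N$.

**Lemma 2.** *Let $H=A\sqcup Z_0\sqcup C_0$ and $N_0=\emptyset$. Let $W_0$ be a finite set with $|W_0|\ge w+|Z_0|$, and suppose $w>F(|A|-2d-w)$. Finitely many pairs $(C_j,N_j)$, $j\ge1$, arrive one at a time, with $C_j\subseteq H$, $N_j\subseteq W_0$ and*

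- *(G1) $|N_j|\le|C_j|-d$;*
- *(G2) if $0\le i<j$ and $C_i\cap C_j\ne\emptyset$, then $N_j\subseteq N_i$.*

*One can accept or reject each pair on arrival so that:*

- *each accepted $C_j$ meets the previous accepted one, and the first meets $A$;*
- *the rejected sets $N_j$ do not cover $W_0$.*

The proof is in Appendix B.

Next we define a deviation from an arbitrary strategy of a rational player $i$. A reply from $i$ to an honest player is *marked* if it and $i$'s earlier replies to honest players together contain a proof of fraud. To *bait*, $i$ creates a secret account $\rho$ and runs its original strategy, but adds a bait naming $\rho$ to the note of every marked reply.

At most $mS$ ballots are opened. Number the coins of $\rho$ from $1$ to $mS$, in order of opening.

**Lemma 3.** *Let $w>F(x_0)$. Fix an adversary, a strategy profile, the name $\rho$, and all randomness except the coins of $\rho$. There are $i\in K$ and $Y\subseteq\{1,\dots,mS\}$ with $|Y|\le m$ such that the run does not fork if $i$ baits and exactly the coins in $Y$ are heads.*

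The proof is in Appendix C.

**Theorem 4.** *Let $w>F(x_0)$, $w>m$ and $\varepsilon>0$. With the ideal operations of Section 5 and*

$$L=32m^2k(2mS)^mG/\varepsilon,$$

*sRFT is live and $\varepsilon$-fork-proof. Its settlement rule is sound, and following it is a Nash equilibrium.*

*Proof.* By Claim 1, only fork-proofness remains. Fix an equilibrium with fork probability $\varphi$. Let $\beta$ be its probability of a veto without a fork, and let $b_i$ be $i$'s expected income from vetoes.

Each rational player can guarantee $-G$ by following the protocol. Summing over $K$ and using (2) gives $-kG\le kG-\beta L/2$. Therefore

$$\sum_i b_i\le mB\beta\le(4m+2)kG.$$

Couple the equilibrium run with the run in which $i$ baits. Honest players do not read notes, and links and envelopes hide them. So the runs agree, apart from the added baits, until Open gives a different answer. That answer must be $\rho$.

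If no answer differs, $i$'s utility is unchanged. Otherwise its ledger payoff drops by at most $2G$. Its new transfer is then $0$ if the run forks, and at least $B-L$ if not.

Let $\pi_i$ be the probability that some answer differs and the baiting run does not fork. The equilibrium condition gives

$$(B-L)\pi_i\le 2G+b_i .$$

Hence $\sum_i\pi_i\le 8m(m+1)kG/L\le16m^2kG/L$.

Now fix randomness for which the equilibrium run forks, and take $i$ and $Y$ from Lemma 3. The coins of $\rho$ match $Y$ with probability at least $p^m(1-p)^{mS}\ge\frac12(2mS)^{-m}$. In that case the baiting run does not fork, so some answer must have differed. Thus

$$\tfrac12(2mS)^{-m}\varphi\le\sum_i\pi_i ,$$

which gives $\varphi\le\varepsilon$. ∎

**Tightness.** Adding one honest player increases $w$ and $d$ by one and decreases $x_0$ by three. Also, $F$ is nonincreasing in $d$. So if $w>F(x_0)$ fails with $n+1$ players, Theorem 1 applies with $n$ players. For fixed $t,k,t_0$, and apart from the funding condition $w>m$, at most one value of $n$ is undecided.

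**Shape of the boundary.** For fixed fractions $t/n$, $k/n$ and $t_0/n$, the funding condition holds for large $n$, and the boundary is $w=F(x_0)$. Take $t=t_0$. If $t\le n/4$, then $x_0<0$ and $w>F(x_0)$ always holds. For $n/4<t<n/3$, the boundary has a vertex at $x_0=jd$ for every $j\ge1$. Starting from $t=n/3$, its first three sides are

$$7n=19t+4k,\qquad 19n=49t+13k,\qquad 49n=121t+37k .$$

**Corollary 5.** *Let $t=t_0$. Theorem 4 applies, with $m\le2$, whenever $n\ge3t+3$ and $t+k<n/2$. If $n=3t+3$, $n/2+5\le t+k<q$ and $S\ge 3m$, Theorem 1 applies.*

*Proof.* In the first case $h>3t/2$, so $d>h/3$. Then $m\le2<w$ and $x_0=h-3d-w<0$. In the second case $w=3$ and $x_0=2(t+k)-n-6\ge4$, so $F(x_0-2)\ge4$. ∎

**Remark (one decision).** If sRFT stops after one ledger entry, Lemma 3 holds without the hypothesis $w>F(x_0)$, as the end of Appendix C shows. Fork-proofness then needs only $w>m$. For example, with $n=200$, $t=t_0=64$ and $k=60$, one decision can be made $\varepsilon$-fork-proof, but ABC with $S\ge18$ cannot.

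## 7 Conclusion & Future Work

When forks void transfers, and under the assumptions of Theorem 4, the bound $t<n/4$ of [3] can be raised to $n\ge3t+3$. At that point honest majority is necessary, up to five players. For smaller $t$, the coalition can grow up to the boundary $w=F(x_0)$ or the quorum size, whichever comes first.

Our construction establishes a threshold and is not meant to be practical. Its deposit is $O(kS^2G/\varepsilon)$ under the honest majority of Corollary 5, and larger beyond. We do not know whether a deposit independent of $S$ reaches the same boundary. We also leave open the boundary when halting voids transfers too.

## A Proof for Theorem 1

### A.1 Trials

Before GST, the adversary runs a sequence of *trials*. A trial $\nu$ has a set of participants, a fresh transaction $tx_\nu$, and a parent, which is an earlier trial or the root $\bot$. Its *path* consists of $\nu$ and its ancestors. It starts at a time $s$ after the previous trial and ends at $\lambda(s)$. The rules are as follows.

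- An honest player takes part only if all its earlier trials are on the path.
- The participants are given $tx_\nu$ at time $s$. Those in the coalition are told the path and the participants.
- Coalition members save a copy of the protocol after each of their trials. A participating member resumes the copy from its last trial on the path, or the initial copy, as if it had received nothing since. It sends the participants that copy's undelivered messages and keeps running it.
- Messages between participants are delivered at once, including delayed honest messages. Messages that a coalition member sent before time $s$ stay delayed. Nothing else is delivered.

These rules are also the prescribed strategy of the rational players.

For $C\subseteq H$ and $N\subseteq K$, write $\langle\mu;C,N\rangle$ for a trial with parent $\mu$ and participants $C\cup T\cup(K\setminus N)$. It has $q+|C|-|N|-d$ participants. A trial *succeeds* if some honest participant has its transaction in its ledger at the end.

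Let $i$ be the only rational player that may deviate. Call $\nu$ *clean* if:

- it has at least $q$ participants other than $i$; and
- $i$ takes part in no trial on its path, except possibly the first trial that $i$ ever takes part in.

**Lemma 6.** *At the end of a clean trial $\nu$, each honest participant's ledger contains $tx_\nu$ and no transaction from a trial off the path. If an earlier trial off the path succeeded, the run forks.*

*Proof.* Erase the trials off the path. No message or transaction from them has entered the path. This holds for honest players by the first rule, for obedient coalition members by the third, and for $i$ because its first trial precedes all its others.

What remains is an execution in which the participants of $\nu$ other than $i$ follow the protocol, with GST at the start of $\nu$. The other players, at most $t_0$ in number, count as faulty. Liveness and the unforgeability of transactions give the first statement. It holds with probability one for each of the finitely many possible paths, so the path may be chosen adaptively.

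Suppose an earlier trial $\mu$ off the path succeeded. At its end, some honest ledger contained $tx_\mu$ but not the still unissued $tx_\nu$. That ledger conflicts with one containing $tx_\nu$ but not $tx_\mu$. ∎

### A.2 The Search

Let $\mu_1$ be the first trial of the run. A *position* $(\mu,U,W)$ consists of a trial $\mu$ and sets $U\subseteq H$ and $W\subseteq K$ such that:

- every trial of a member of $U$ is on the path of $\mu$;
- no member of $W$ takes part in a trial on that path other than $\mu_1$.

**Lemma 7.** *Let $x$ be an integer. From a position with $|U|\ge|W|+2d+x$ and $|W|\le F(x)$, the adversary can run at most $3\lceil x_+/d\rceil$ trials that force a fork whenever $i\in W$.*

*Proof.* If $W=\emptyset$, which includes the case $x\le0$, there is nothing to do. Otherwise we use induction on $x$.

*Step 1: set aside a reserve.* Choose $V\subseteq U$ with $|V|=d+x$, and run $\mu'=\langle\mu;U\setminus V,W\rangle$. Since $|U\setminus V|\ge|W|+d$ and $i\in W$, this trial is clean and succeeds.

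*Step 2: test groups of suspects.* If $|W|\le x$, put $W^*=W$ and go to Step 4. Otherwise let $J=\lceil x/d\rceil-1$. By (1), we can partition

$$W=W^*\sqcup N_0\sqcup\dots\sqcup N_J,\qquad |W^*|=x,\qquad |N_j|\le g(x-jd).$$

Choose disjoint sets $C_j\subseteq U\setminus V$ with $|C_j|=d+|N_j|$. They fit, because their total size is $|W|-x+(J+1)d\le|W|+d$.

Run $\nu_j=\langle\mu';C_j,N_j\rangle$ for $j=0,\dots,J$, stopping at the first success. If $\nu_j$ fails, then $i\notin N_j$ by Lemma 6.

*Step 3: some $\nu_j$ succeeds.* Put

$$x'=x-jd,\qquad U'=U\setminus(C_0\cup\dots\cup C_j),\qquad W'=W\setminus(N_0\cup\dots\cup N_j).$$

Then $x'>0$ and $|U'|\ge|W'|+d+x'$. Choose $X\subseteq N_j$ of size $\min(x',|N_j|)$, and run $\langle\mu';U',W'\cup X\rangle$. If $i\in W'\cup X$, this trial is clean and $\nu_j$ is off its path, so the run forks.

Otherwise $i\in N_j\setminus X$. The triple $(\nu_j,C_j,N_j\setminus X)$ is a position. If $N_j\setminus X$ is nonempty, then $|X|=x'$, so

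$$|C_j|=|N_j\setminus X|+2d+(x'-d),\qquad |N_j\setminus X|\le g(x')-x'=F(x'-d).$$

The adversary continues from this position by induction. The number of trials is at most $(j+3)+3(\lceil x/d\rceil-j-1)\le3\lceil x/d\rceil$.

*Step 4: no $\nu_j$ succeeds.* Then $i\in W^*$. The trial $\langle\mu;V,W^*\rangle$ is clean and $\mu'$ is off its path, so the run forks. At most $\lceil x/d\rceil+2$ trials were used. ∎

### A.3 The Attack

The hypothesis gives $x_0>2$, so $t_0-d-1=x_0+d+w-1>0$. Choose $U\subseteq H$ and $O\subseteq K$ with

$$|U|=t_0-1,\qquad |O|=t_0-d-1=k-w-1.$$

Run $\mu_1=\langle\bot;U,O\rangle$ and then $\mu_2=\langle\bot;H\setminus U,\emptyset\rangle$. They have $q$ and $q+1$ participants.

If $i\in O$, both trials are clean. They produce honest ledgers beginning with $tx_{\mu_1}$ and $tx_{\mu_2}$. This also covers the case in which nobody deviates.

Next, $(\mu_1,U,K\setminus O)$ is a position with

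$$|K\setminus O|=w+1\le F(x_0-2),\qquad |U|=(w+1)+2d+(x_0-2).$$

The adversary applies Lemma 7, which forces a fork if $i\in K\setminus O$.

Since $x_0=h-3d-w$, there are at most $2+3(m-2)\le S$ trials. GST is fixed after the latest time at which they can end, and all delayed messages are then delivered. ∎

## B Proof for Lemma 2

**State.** We maintain:

- the set $W$ of elements of $W_0$ not yet covered by a rejection;
- disjoint sets $U,Z\subseteq H$, and a subset $M\subseteq U$;
- a set $N^*$ and integers $y,\ell$.

Initially $W=N^*=W_0$, $U=M=A$, $Z=Z_0$, $y=w$ and $\ell=0$. We write $x=|U|-y-2d$ and $r=|U\setminus M|$.

Informally, $y$ counts the suspects left after the players in $Z$ have been used up, and $\ell$ counts the rejections that must still come from $Z$.

**Rules.** On arrival of $(C,N)$, let $c=|C\cap U|$ and apply the first rule that fits.

0. If $N\cap W=\emptyset$, reject and leave the state unchanged.
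1. If $N\cap W\not\subseteq N^*$, reject and decrease $\ell$ by one.
2. If $C\cap M=\emptyset$ or $c-d\le g(x)$, reject and replace $y$ by $y-(c-d)$.
3. If $c-d\ge y$, accept and set $M=C\cap U$.
4. Otherwise accept. Set $y=c-d-x$, move $U\setminus C$ into $Z$, set $M=U$ and $N^*=N\cap W$, and increase $\ell$ by one.

Rules 1 and 2 also remove $N$ from $W$, and $C$ from $U$, $M$ and $Z$.

The set $M$ always lies in the last accepted set, or in $A$ before any acceptance. Rules 3 and 4 apply only when $C$ meets $M$. This proves the first conclusion of the lemma.

We use two consequences of (G2).

**(a)** Unless Rule 0 applies, $C\subseteq U\cup Z$. Indeed, $C$ cannot meet $C_0$ or a previously rejected set, since then $N\cap W$ would be empty. In particular, the sets rejected by Rules 1 and 2 are pairwise disjoint.

**(b)** Suppose that a present or future pair $(C,N)$ has an element of the present $W\setminus N^*$ in $N$. Then $C$ is disjoint from the present $U$. Indeed, Rule 4 must have been applied, most recently to some $(C',N')$. That element lies outside $N'$, so $C\cap C'=\emptyset$, while $U\subseteq C'$.

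**Invariants.** We show that at all times

$$|W|\ge y+|Z|-\ell d,\tag{I1}$$

$$y>\max(r-d,\,x,\,0)+E(x).\tag{I2}$$

Both hold initially, by the hypotheses and (1). Primes denote values after a move.

*Rule 1.* By (a) and (b), $C\subseteq Z$. The right side of (I1) falls by $|C|-d$, and by (G1) the left side falls by no more. (I2) is unaffected.

*Rule 2.* The right side of (I1) again falls by $|C|-d$. Also $x'=x-d$ and $r'\le r$. If $c-d\le g(x)$, then (I2) is preserved because $E(x)-g(x)=E(x')$. If $C\cap M=\emptyset$, then $r'=r-c$ and

$$y'>(r-d)+E(x)-(c-d)\ge r'+x_++E(x'),$$

which implies (I2).

*Rule 3.* Only $r$ changes, and $r'-d=|U|-c-d\le x$.

*Rule 4.* Here $|Z'|=|Z|+|U|-c$. Substitution shows that the right side of (I1) is unchanged. Moreover $x'=x-d$ and $r'=0$. Since Rule 2 did not apply,

$$y'=c-d-x>g(x)-x\ge F(x'),$$

which is (I2).

**Some element survives.** Suppose, for a contradiction, that $W$ is empty at the end. At a given moment, call a future rejection *outer* if it removes from $W$ an element outside the present $N^*$. We claim that there are always at least $\ell$ outer rejections.

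This holds initially. Rule 1 uses up one outer rejection and decreases $\ell$. Rules 0, 2 and 3 change neither quantity.

Consider Rule 4 applied to $(C,N)$, with all variables taken before the move. Since Rule 1 did not apply, the new $N^*$ is contained in the old one. So outer rejections stay outer. The claim can therefore fail only if there are exactly $\ell$ of them before the move, and the same $\ell$ afterwards.

In that case these $\ell$ rejections cover $W\setminus N$. Their honest sets are pairwise disjoint and lie in $U\cup Z$, by (a). They avoid $U$ by (b). They avoid $C$ by (G2), because each removes an element outside $N$. So (G1) gives

$$|W\setminus N|\le|Z\setminus C|-\ell d .$$

But Rule 3 did not apply, so $c-d<y$. By (I1) and (G1),

$$|W\setminus N|\ge y+|Z|-\ell d-(c+|C\cap Z|-d)>|Z\setminus C|-\ell d .$$

This contradiction proves the claim.

At the end there are no future rejections, so $\ell\le0$. Then (I1) and (I2) give $|W|\ge y>0$, contrary to our assumption. ∎

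## C Proof for Lemma 3

We construct an auxiliary run in which everyone uses the original strategies and no baits are added. When a ballot is first opened, we may *reject* it. Open then answers as if it had also found $\rho$ with heads. The counts in Claim 1 hold for this run, by the same proof.

We will reject ballots so that there is no fork, and so that one rational player could have caused every rejection.

**Notation.** A *step* $e=(a,v,r)$ is the completion of relay round $r$ for $v$ by an honest player $a$. Let $I(e)$ be the set of honest players whose replies it uses. For $r\ge2$, its *predecessors* are the steps $(a',v,r-1)$ with $a'\in I(e)$. They include $(a,v,r-1)$.

Let $N(e)$ be the set of $i\in K$ such that $a$'s pool after $e$ has no envelope made by an honest player from a marked reply of $i$. The protocol gives three facts.

- (F1) $N(e)\subseteq N(e')$ if $e'$ is a predecessor of $e$ or an earlier step of the same player.
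- (F2) Step $e$ uses replies from all but at most $|I(e)|-d$ rational players. In particular, $|I(e)|\ge d$.
- (F3) All members of $I(e)$ voted for $v$, and an honest player's votes form a chain.

We maintain a sequence called the *lead*. It is initially empty and is only ever extended.

### C.1 First Stage

In this stage we reject nothing. Consider the first round-1 step $e$ for a sequence $v$. If $v$ properly extends the lead, it becomes the lead and we set $A=I(e)$. If it conflicts with the lead, we call it *stray*.

For stray $v$, let $D_v$ be the set of rational players that have not yet sent an honest player a reply containing a certificate that conflicts with $v$. This set shrinks over time. The lead always conflicts with $v$, so (F2) gives

$$|D_v|\le|A|-d.\tag{3}$$

Call a step $e=(a,v,r)$ *steady* if:

- $v$ is stray and $r\ge2$;
- all predecessors of $e$ have the same set $N$ as $e$; and
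- $D_v$ has not changed since the step $(a,v,r-1)$.

The first stage ends at the first steady step $e_0$.

No step $(a,v,P)$ with $v$ stray occurs before $e_0$. To see this, give each step for $v$ the weight $|N(e)|+|D_v|$, evaluated when the step occurs. Weights lie in $[0,2k]$. A non-steady step in a round $r\ge2$ has a predecessor of larger weight. Since $P=2k+2$, following such predecessors from round $P$ reaches a steady step.

Every opened ballot contains the report of an honest player who completed all $R$ rounds. So all ballots opened in this stage are for prefixes of the lead. If the stage never ends, there is no fork, and the lemma holds with any $i$ and $Y=\emptyset$.

Otherwise, write $e_0=(a,v_0,r)$, freeze $A$, and put

$$C_0=I(e_0),\qquad Z_0=H\setminus(A\cup C_0),\qquad W_0=K\setminus N(e_0).$$

By (F3), $A$ and $C_0$ are disjoint. Hence $|A|\le h-d=t_0$, and $w>F(x_0)\ge F(|A|-2d-w)$.

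Every reply used in $e_0$ contains $a$'s signed challenge, so it was sent after the step $(a,v_0,r-1)$. If its sender is rational and outside $D_{v_0}$, the reply is marked. By (F2) and (3),

$$|W_0|\ge k-(|C_0|-d)-(|A|-d)=w+|Z_0| .$$

So the initial conditions of Lemma 2 hold.

### C.2 Second Stage

Every member of $W_0$ has already sent a marked reply, so all its later replies to honest players are marked.

We never reject a ballot for a prefix of the lead. Any other newly opened ballot gives a pair $(C_j,N_j)$ as follows. Suppose it is for $v_j$, and is the $b$-th ballot opened for $v_j$. Then $1\le b\le m$.

Choose an honest reporter $a$ in the ballot, and start at the step $(a,v_j,(b+1)P)$. While some predecessor has a strictly larger set $N(\cdot)\cap W_0$, move to it. After at most $k$ moves we stop at a step $e$. Put

$$C_j=I(e),\qquad N_j=N(e)\cap W_0 .$$

Each member of $C_j$ then has a step for $v_j$, in a round strictly between $bP$ and $(b+1)P$, at which $N(\cdot)\cap W_0=N_j$. Likewise, each member of $C_0$ has a step for $v_0$, in a round below $P$, at which $N(\cdot)\cap W_0=\emptyset=N_0$.

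*Proof of (G1).* In the first stage, $v_j$ either was stray or had no step at all. So the challenge of $e$, whose round exceeds $P$, was signed after $e_0$. Every reply from $W_0$ used in $e$ is therefore marked. By (F2), $|N_j|\le|C_j|-d$.

*Proof of (G2).* Let $i<j$ and $a'\in C_i\cap C_j$. By (F3), $v_i$ and $v_j$ do not conflict.

Suppose $v_j$ were a proper prefix of $v_i$. Then $a'$ finalized $v_j$ before working on $v_i$, so a ballot for $v_j$ had already been clear. Our construction keeps every sequence with an unrejected ballot a prefix of the lead. This contradicts the choice of $v_j$.

So $v_j$ equals or extends $v_i$. In both cases, the step of $a'$ for pair $j$ comes after its step for pair $i$. By (F1), $N_j\subseteq N_i$.

*Decisions.* We reject the ballot exactly when the rule of Lemma 2 rejects the pair. If the rule accepts, $C_j$ meets a set whose members all voted for the lead. By (F3), $v_j$ does not conflict with the lead. It is not a prefix of the lead, so it extends it, and we make it the new lead.

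Every honest ledger is thus a prefix of the lead, and the auxiliary run does not fork.

### C.3 One Player Causes Every Rejection

By Lemma 2, some $i\in W_0$ lies in no rejected $N_j$. By (F1), every rejected ballot contains an envelope made by an honest player from a marked reply of $i$. Let $Y$ be the set of positions of the rejected ballots in the order of opening. They are all vetoed, so $|Y|\le m$.

Now let $i$ bait, and let exactly the coins in $Y$ be heads. Each rejected ballot contains a bait naming $\rho$, and its coin is heads. On every other ballot, the coin of $\rho$ is tails. By induction on time, Open gives the same answers as in the auxiliary run, and the two runs agree apart from the added baits. Hence there is no fork. ∎

**One decision.** Suppose the protocol stops after one ledger entry, and drop the hypothesis $w>F(x_0)$. Every $v_j$ in the second stage conflicts with the lead, so $C_j\cap A=\emptyset$. Reject every pair. By (G2), the sets $C_j$ whose $N_j$ covers a new element of $W_0$ are disjoint from each other and from $C_0$. They lie in $Z_0$, so by (G1) the rejections cover at most $|Z_0|<|W_0|$ elements. The rest of the proof is unchanged.
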